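# The Marchenko–Pastur Floor: Limits of Eigenvalue Repair in High Dimensional Gaussian Copula Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula discriminant analysis repairs the eigenvalues of an estimated latent correlation matrix before using it in a sparse convex program. For correlation matrices near the identity and $d/n\to\gamma\in(0,\infty)$, we determine when such a repair can preserve accuracy on $s$-sparse directions. Each latent Gaussian coordinate is observed through a channel that retains a fraction $\eta>0$ of its variance; $\eta=1$ covers Gaussian and nonparanormal data. Assume the planted clique conjecture, and take any polynomial-time estimator whose $s$-sparse bias near the identity is at most $n^{-\delta}\min(1,s/\sqrt n)$ for some $\delta>0$. We prove that at the identity its mean eigenvalue distribution asymptotically dominates, in convex order, the Marchenko–Pastur law dilated by $1/\eta$ about its mean. For known regular channels, an estimator with error $O(\sqrt{s\log d/n})$ attains this law.

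Apart from boundary cases, an eigenvalue constraint is therefore either met by that estimator already or forces the polynomial-time error up to $n^{-o(1)}\min(1,s/\sqrt n)$. For positive semidefiniteness and $\eta<1$, the transition is exactly at $\gamma=(1-\sqrt{1-\eta})^2$. With $s/n$ in place of $s/\sqrt n$, the spectral bound holds for all estimators and needs no conjecture.

**Keywords:** Gaussian copula, eigenvalue constraints, sparse operator norm, Marchenko–Pastur law, planted clique

## 1. Introduction

Sparse discriminant analysis asks two things of an estimate $\mathbf A$ of a correlation matrix $\boldsymbol\Sigma$. First, $w^T\mathbf Aw$ should be close to $w^T\boldsymbol\Sigma w$ for sparse $w$, because this variance enters the error probability of the rule with direction $w$. Second, $\mathbf A$ should have acceptable eigenvalues. They must be nonnegative for the fitting problem to be convex, and bounded away from zero for $\mathbf A$ to be stably inverted.

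The copula discriminant analysis of Han, Zhao and Liu (2013) faces both demands. Its rank-based estimate $\widehat{\mathbf R}$ can be indefinite, and is replaced by

$$\widetilde{\mathbf R}\in\operatorname*{argmin}_{\mathbf R\succeq0}\|\widehat{\mathbf R}-\mathbf R\|_{\max}.\tag{1}$$

This step at most doubles the entrywise error. On $s$-sparse unit vectors it thus guarantees an error of order $s\sqrt{\log d/n}$. Before the repair, however, rank-based estimates of a well-conditioned matrix have error of order $\sqrt{s\log d/n}$ (Mitra and Zhang, 2014; Barber and Kolar, 2018). The guaranteed sample size has grown from $s\log d$ to $s^2\log d$.

The projection (1) is also used for graphical models (Liu et al., 2012), mixed data (Fan et al., 2017) and corrupted covariates (Datta and Zou, 2017). Eigenvalue floors and shrinkage are common even for clean data (Ledoit and Wolf, 2004; Xue et al., 2012). This raises a general question: which spectra can an estimator have if it is to remain accurate on sparse directions?

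We answer it with one inequality (Theorem 5). Let $d/n$ converge and assume the planted clique conjecture. If a polynomial-time estimator improves on the rate $\min(1,s/\sqrt n)$ by any power of $n$ near the identity, then at the identity

$$\liminf_{n\to\infty}\ \mathbb E\,\frac1d\sum_{j=1}^d\varphi(\lambda_j(\mathbf A))\ \ge\ \int\varphi\,d\nu\qquad\text{for every convex }\varphi:\mathbb R\to\mathbb R,$$

where $\nu$ is an explicit dilation of the Marchenko–Pastur law. For Gaussian or nonparanormal data, the eigenvalues must be at least as spread out as those of the sample covariance matrix. For data with ties, noise or missing entries, they must be more spread out. For regular channels the inequality is attained, and exhaustive search can violate it. It yields a sharp threshold for every constraint that confines the eigenvalues to an interval (Corollary 7).

The classical relative of this result is the Rao–Blackwell–Lehmann–Scheffé theorem. It gives the inequality for estimators that are exactly unbiased for every Gaussian covariance matrix. Our proof shows that accuracy and polynomial running time together force enough approximate unbiasedness to reach the same conclusion.

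Among recent results, Zhao (2026) shows that with continuous marginals the normal-score matrix is positive semidefinite and has the Gaussian sparse error. This agrees with our theorem, since $\nu$ is supported on $[0,\infty)$ when $\eta=1$. Planted clique lower bounds are known for detecting sparse components (Berthet and Rigollet, 2013; Brennan et al., 2018) and for approximating sparse norms (Tang et al., 2026). In our problem, unconstrained estimation is easy, and the bound restricts the whole spectrum of a successful estimator.

The closest technical antecedent is Nagda and Raghavendra (2025), who show that under the planted clique conjecture efficient tests for a clique cannot outperform low-degree polynomials. Lemma 10 adapts their scheme to Gaussian correlation models. Other borrowed tools are credited where they are used.

Section 2 sets up the model, and Section 3 constructs the estimators that attain our bounds. Section 4 states the main theorem and its consequences. Section 5 gives examples, and Section 6 discusses scope. The longer proofs are in the appendices.

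## 2. Background

Throughout, $d/n\to\gamma\in(0,\infty)$. All statements remain valid along any infinite subsequence of sample sizes. For a symmetric $d\times d$ matrix $\mathbf M$, let $\|\mathbf M\|$ be its operator norm, and put

$$\overline{\mathrm{tr}}\,\mathbf M:=d^{-1}\mathrm{tr}\,\mathbf M,\qquad \|\mathbf M\|_{(s)}:=\max\{|w^T\mathbf Mw|:\|w\|_2=1,\ \|w\|_0\le s\}.$$

Functions of $\mathbf M$ act on its eigenvalues. We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $(d)_j:=d(d-1)\cdots(d-j+1)$. Constants $C$ do not depend on $n$.

### 2.1 The Latent Gaussian Model

The matrix $\mathbf Z\in\mathbb R^{n\times d}$ has independent $N(0,\boldsymbol\Sigma)$ rows, where $\boldsymbol\Sigma$ belongs to

$$\mathcal C(\varepsilon):=\{\boldsymbol\Sigma=\boldsymbol\Sigma^T:\ \Sigma_{jj}=1\text{ for all }j,\ \|\boldsymbol\Sigma-\mathbf I\|\le\varepsilon\}$$

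for a fixed $\varepsilon\in(0,1/2]$. We observe $X_{ij}=q(Z_{ij},\xi_{ij})$, where the $\xi_{ij}$ are i.i.d. and independent of $\mathbf Z$. The function $q$ and the law of $\xi$ form the *channel*. It is fixed and known, so our lower bounds also apply when it is unknown. A strictly increasing $q(z)$ gives a nonparanormal distribution.

For $Z\sim N(0,1)$ and $X=q(Z,\xi)$, define the retained variance and the score by

$$\eta:=\mathrm{Var}\,\mathbb E[Z\mid X],\qquad U:=\mathbb E[Z\mid X]/\sqrt\eta=:u(Z,\xi).$$

We assume $\eta>0$. The score has mean zero and variance one, and Jensen's inequality gives $\mathbb Ee^{tU}\le e^{t^2/(2\eta)}$. Let $\mathbf U$ be the matrix of observed scores and let $\mathbf S:=\mathbf U^T\mathbf U/n$.

Let $b(x)$ be the covariance of two scores whose latent variables have correlation $x$. The Hermite expansion gives $b(x)=\eta x+\sum_{j\ge2}a_j^2x^j$ with $\sum_j a_j^2\le1$.

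**Definition 1** *A channel is regular if $|u(z,\xi)-u(z',\xi)|\le C(1+|z-z'|)$, the channel can be simulated in polynomial time, and the score and $b$ can be evaluated in polynomial time.*

### 2.2 Estimators and Computation

An *estimator* $\mathbf A$ is a possibly randomized function of $\mathbf X$. Its values are symmetric matrices with entries bounded by $n^c$ for some fixed $c$. Put

$$\mathrm{Bias}_s(\mathbf A):=\sup_{\boldsymbol\Sigma\in\mathcal C(\varepsilon)}\|\mathbb E_{\boldsymbol\Sigma}\mathbf A-\boldsymbol\Sigma\|_{(s)},\qquad \mathrm{Risk}_s(\mathbf A):=\sup_{\boldsymbol\Sigma\in\mathcal C(\varepsilon)}\mathbb E_{\boldsymbol\Sigma}\|\mathbf A-\boldsymbol\Sigma\|_{(s)}.$$

Then $\mathrm{Bias}_s\le\mathrm{Risk}_s$. The symbols $\mathbb P_0$ and $\mathbb E_0$ refer to $\boldsymbol\Sigma=\mathbf I$.

Algorithms are randomized and may use advice of polynomial length. As in Brennan et al. (2018), they may do arithmetic on real numbers and draw Gaussian variables. We use the planted clique conjecture in this model, in the following form.

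**Assumption 2** *For every fixed $\beta\in(0,1/2)$, no polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^\beta\rfloor$ random vertices, with both error probabilities tending to zero along an infinite sequence of $N$.*

### 2.3 The Marchenko–Pastur Law and Three Known Results

Let $\mu_\gamma$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$. It has an atom at zero when $\gamma>1$. Let $\nu$ be its image under $x\mapsto1+(x-1)/\eta$. The smallest and largest points of the support of $\nu$ are

$$\lambda_-:=1+\frac{(1-\sqrt\gamma)_+^2-1}{\eta},\qquad\lambda_+:=1+\frac{(1+\sqrt\gamma)^2-1}{\eta}.$$

**Lemma 3**

*(i) (Bai and Silverstein, 2004, 2010) Under $\mathbb P_0$, where $\mathbf U$ has i.i.d. standardized subgaussian entries, the mean eigenvalue distribution of $\mathbf S$ converges to $\mu_\gamma$ weakly and in moments. Any fixed neighborhood of $[(1-\sqrt\gamma)_+^2,(1+\sqrt\gamma)^2]$ contains all eigenvalues with probability $1-O(n^{-C})$, for every $C$.*

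*(ii) (Chen et al., 2015) If $Z\sim N(0,\boldsymbol\Sigma)$ has unit variances and $\boldsymbol\Sigma\preceq2\mathbf I$, then $\mathbb E\prod_jf_j(Z_j)\le\prod_j(\mathbb Ef_j(Z_j)^2)^{1/2}$ for all measurable $f_j\ge0$.*

*(iii) (Carbery and Wright, 2001) A nonzero polynomial $P$ of degree at most $D$ in a nondegenerate Gaussian vector satisfies $\mathbb P(|P|\le x(\mathbb EP^2)^{1/2})\le CDx^{1/D}$, with $C$ absolute.*

## 3. Methods

This section constructs the estimators that match our lower bounds. The channel is assumed regular.

### 3.1 The Score Estimator

Choose $\varepsilon_0\le1/2$ such that $b'\ge\eta/2$ on $[-\varepsilon_0,\varepsilon_0]$. Let $h$ be the inverse of $b$ on that interval, extended by constants. Put $\theta_n:=K\sqrt{\log d/n}$ for a large constant $K$. Define $\widehat R_{jj}:=1$ and, for $j\ne l$,

$$\widehat R_{jl}:=\begin{cases}S_{jl}/\eta,&|S_{jl}|\le\theta_n,\\ h(S_{jl}),&|S_{jl}|>\theta_n.\end{cases}$$

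Small entries are treated linearly because the curvature of $h$, accumulated over all entries, could create an outlying eigenvalue.

**Theorem 4** *Let the channel be regular, let $\varepsilon\le\varepsilon_0/2$, and let $s\log d\le n$. Then:*

*(i) $\mathrm{Risk}_s(\widehat{\mathbf R})\le C\sqrt{s\log d/n}$.*

*(ii) $\mathbb E_0\,\overline{\mathrm{tr}}\,\varphi(\widehat{\mathbf R})\to\int\varphi\,d\nu$ for every Lipschitz $\varphi$.*

*(iii) Given $\zeta>0$, if $\varepsilon$ is small enough, all eigenvalues of $\widehat{\mathbf R}$ lie in $[\lambda_--\zeta,\lambda_++\zeta]$ with probability $1-O(n^{-3})$, uniformly over $\mathcal C(\varepsilon)$.*

### 3.2 Two Repairs and Their Computational Cost

Let $\widetilde{\mathbf R}^{\max}$ and $\widetilde{\mathbf R}^{(s)}$ be points of $\mathcal C(\varepsilon)$ nearest to $\widehat{\mathbf R}$ in $\|\cdot\|_{\max}$ and in $\|\cdot\|_{(s)}$, respectively. Their eigenvalues lie in $[1-\varepsilon,1+\varepsilon]$. Since $\boldsymbol\Sigma$ is feasible, each projection at most doubles the error in its own norm. Theorem 4(i) and the inequalities $\|\mathbf M\|_{\max}\le\|\mathbf M\|_{(2)}$ and $\|\mathbf M\|_{(s)}\le s\|\mathbf M\|_{\max}$ give

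$$\mathrm{Risk}_s(\widetilde{\mathbf R}^{\max})\le C\min\Big(1,s\sqrt{\tfrac{\log d}n}\Big),\qquad\mathrm{Risk}_s(\widetilde{\mathbf R}^{(s)})\le C\sqrt{\tfrac{s\log d}n}.\tag{2}$$

The first projection is a semidefinite program like (1), and solving it to accuracy $1/n$ suffices. The second involves all $\binom ds$ supports.

## 4. Theoretical Properties

Our main result says that the spectrum of $\widehat{\mathbf R}$ is the least spread out one available.

**Theorem 5 (Spectral Floor)** *Let $d/n\to\gamma\in(0,\infty)$ and $\eta>0$. Fix $\varepsilon\in(0,1/2]$ and $\delta>0$, and let $2\le s\le d$, where $s$ may depend on $n$. Suppose that*

$$\mathrm{Bias}_s(\mathbf A)\le n^{-\delta}\min(1,s/L)\tag{3}$$

*for all large $n$, in one of the following cases:*

*(a) $L=\sqrt n$, the estimator and the channel run in polynomial time, and Assumption 2 holds;*

*(b) $L=n$, with no computational assumption.*

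*Then, for every lower semicontinuous convex $\varphi:\mathbb R\to(-\infty,\infty]$,*

$$\liminf_{n\to\infty}\ \mathbb E_0\,\overline{\mathrm{tr}}\,\varphi(\mathbf A)\ \ge\ \int\varphi\,d\nu.\tag{4}$$

**Remark 6** *Condition (3) covers three familiar requirements.*

- *In case (a) with $s=\lfloor n^a\rfloor$ and $0<a<1$, it holds whenever $\mathrm{Risk}_s=O(\sqrt{s\log d/n})$.*
- *In case (a) with $s=2$, it holds whenever the entrywise bias is smaller than the standard error $n^{-1/2}$ by a power of $n$.*
- *In case (b) with $s=d$, it holds whenever $\mathbb E|w^T(\mathbf A-\boldsymbol\Sigma)w|$ is polynomially small, uniformly over $\mathcal C(\varepsilon)$ and over deterministic unit vectors $w$.*

*Taking $\varphi(x)=(x-1)^2$ gives $\mathbb E_0\|\mathbf A-\mathbf I\|_F^2/d\ge\gamma/\eta^2-o(1)$. Stein's loss and every other convex spectral loss are bounded in the same way.*

For regular channels, case (a) is sharp in three respects. The estimator $\widehat{\mathbf R}$ attains $\nu$. For small $\varepsilon$, the estimator $\widetilde{\mathbf R}^{\max}$ shows that $n^{-\delta}$ in (3) cannot be replaced by $C\sqrt{\log d}$. The estimator $\widetilde{\mathbf R}^{(s)}$ shows that the limit on running time cannot be dropped.

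We next apply the theorem to constraints. Call an estimator *$J$-valued* if its eigenvalues always lie in the interval $J$.

**Corollary 7 (All or Nothing)** *Let the channel be regular, and let $s=\lfloor n^a\rfloor$ with $0<a<1$. Let $J$ be a closed interval, possibly unbounded, with $1$ in its interior. For every sufficiently small fixed $\varepsilon$:*

*(i) If $[\lambda_-,\lambda_+]$ lies in the interior of $J$, some polynomial-time $J$-valued estimator has $\mathrm{Risk}_s=O(\sqrt{s\log d/n})$.*

*(ii) If $[\lambda_-,\lambda_+]\not\subset J$ and Assumption 2 holds, every polynomial-time $J$-valued estimator has $\mathrm{Risk}_s\ge n^{-\delta}\min(1,s/\sqrt n)$, for every $\delta>0$ and all large $n$. The estimator $\widetilde{\mathbf R}^{\max}$ attains this exponent.*

*(iii) With unlimited time, some $J$-valued estimator has $\mathrm{Risk}_s=O(\sqrt{s\log d/n})$ in both cases.*

**Proof** For (i), output $\widehat{\mathbf R}$ if its eigenvalues lie in $J$, and $\mathbf I$ otherwise. Theorem 4 gives the bound. For (ii), suppose that the bound fails along a subsequence. Theorem 5 with $\varphi=\mathrm{dist}(\cdot,J)$ then gives $0\ge\int\varphi\,d\nu>0$, a contradiction. The remaining claims follow from (2). ■

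For Gaussian data, the identity can be replaced by other base points. These include the autoregressive matrices $(0.5^{|j-l|})$, whose inverses have bidiagonal factors.

**Corollary 8** *Let $\mathbf X=\mathbf Z$. Suppose that $\mathbf F^T\boldsymbol\Sigma_0\mathbf F=\mathbf I$, where $\|\mathbf F\|$, $\|\mathbf F^{-1}\|$ and the $\ell_1$ norms of the columns of $\mathbf F$ are bounded. Suppose that $\mathbf A$ satisfies the conditions of Theorem 5, with the bias taken over all covariance matrices with $\|\boldsymbol\Sigma-\boldsymbol\Sigma_0\|\le\varepsilon$. Then, at $\boldsymbol\Sigma_0$, the eigenvalues of $\boldsymbol\Sigma_0^{-1}\mathbf A$ satisfy (4) with $\nu=\mu_\gamma$.*

**Proof** Let $w$ be an $s$-sparse unit vector. Sort the entries of $\mathbf Fw$ by magnitude and cut it into pieces with $\lfloor s/2\rfloor$ entries. The Euclidean norms of the pieces sum to at most $\|\mathbf Fw\|_2+\|\mathbf Fw\|_1/\sqrt{\lfloor s/2\rfloor}\le C$. Any two pieces together have at most $s$ entries, so $\|\mathbf F^T\mathbf M\mathbf F\|_{(s)}\le C^2\|\mathbf M\|_{(s)}$. Apply Theorem 5 to $\mathbf F^T\mathbf A(\mathbf Z\mathbf F^{-1})\mathbf F$, with smaller $\varepsilon$ and $\delta$. ■

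## 5. Examples

### 5.1 Positive Semidefiniteness

Take $J=[0,\infty)$ and $\eta<1$. Then $\lambda_-$ is positive for $\gamma<\gamma_c$ and negative for $\gamma>\gamma_c$, where

$$\gamma_c=\big(1-\sqrt{1-\eta}\big)^2.$$

In the setting of Corollary 7, no repair is needed below $\gamma_c$. Above it, under Assumption 2, no polynomial-time positive semidefinite estimator improves on the exponent of the max-norm projection. This includes the sample covariance matrix of any data set imputed in polynomial time.

| Observation | $\eta$ | $\gamma_c$ |
|---|---|---|
| Binary, $\mathrm{sign}(Z)$ | $2/\pi$ | 0.158 |
| Zero-inflated, $\max(Z,0)$ | $1/2+1/\pi$ | 0.329 |
| 10% missing completely at random | $0.9$ | 0.468 |
| Added $N(0,1)$ noise | $1/2$ | 0.086 |

Table 1: Thresholds in $d/n$ for four regular channels.

### 5.2 Continuous Marginals

In the model of Han, Zhao and Liu (2013) we have $\eta=1$, and the obstruction concerns conditioning. Corollary 7(ii) applies to any fixed eigenvalue floor strictly between $(1-\sqrt\gamma)_+^2$ and $1$. In particular, let $\gamma\ge1$. Under Assumption 2, every polynomial-time positive definite estimator with a uniformly bounded inverse has sparse risk at least $n^{-o(1)}\min(1,s/\sqrt n)$. This holds even when the data are exactly Gaussian.

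## 6. Discussions

Under the planted clique conjecture, the loss in the guarantee for the max-norm projection is unavoidable whenever the constraint excludes part of the support of $\nu$. Methods that work directly with an indefinite matrix, such as that of Loh and Wainwright (2012), avoid this obstruction.

The results have the following limits.

- Part (a) of Theorem 5 is conditional on Assumption 2.
- The bounds are in expectation, and the rates in Corollary 7(ii) match up to a factor $n^{o(1)}$.
- The lower bounds pass to every class containing $\mathcal C(\varepsilon)$. The matching upper bounds need a known regular channel and a small $\varepsilon$.
- Boundary cases such as $\gamma=\gamma_c$ are left open.
- The bounds concern the matrix estimate. They are not lower bounds on the excess risk of an arbitrary classifier.

## Appendix A. Proof of Theorem 4

Apply Lemma 3(ii) with $f_j(z)=\mathbb E[e^{w_jU}\mid Z=z]$. Each row $U_i$ of $\mathbf U$ then satisfies $\mathbb Ee^{\langle w,U_i\rangle}\le e^{\|w\|_2^2/\eta}$. Let $\bar{\mathbf S}:=\mathbb E\mathbf S$. By Bernstein's inequality and a net argument (Vershynin, 2018), for large $K$ the event

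$$\|\mathbf S-\bar{\mathbf S}\|_{\max}\le\theta_n/2,\qquad\|\mathbf S-\bar{\mathbf S}\|_{(s)}\le C\sqrt{s\log d/n}$$

has probability $1-O(n^{-3})$. The entries of $\widehat{\mathbf R}$ are bounded, so the complement contributes $O(n^{-2})$ to (i) and (ii). We work on this event. The function $g(x):=h(x)-x/\eta$ satisfies $g(0)=0$ and $|g'(x)|\le C|x|$ on an interval containing all off-diagonal entries of $\mathbf S$ and $\bar{\mathbf S}$.

For (i), note that $\Sigma_{jl}=h(\bar S_{jl})$ for $j\ne l$. Therefore

$$\big|\widehat R_{jl}-\Sigma_{jl}-(S_{jl}-\bar S_{jl})/\eta\big|=\big|g(S_{jl})1\{|S_{jl}|>\theta_n\}-g(\bar S_{jl})\big|\le C\theta_n(|\Sigma_{jl}|+\theta_n).$$

The rows of $\boldsymbol\Sigma-\mathbf I$ have Euclidean norm at most $\varepsilon$. Any $s$ of these bounds in one row thus sum to at most $C(\sqrt s\,\theta_n+s\theta_n^2)$. This proves (i).

If $|S_{jl}|>\theta_n$, then $|S_{jl}|\le2|\bar S_{jl}|$, so $|g(S_{jl})|\le C\Sigma_{jl}^2$. Summing over rows gives

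$$\big\|\widehat{\mathbf R}-\mathbf I-(\mathbf S-\mathbf I)/\eta\big\|\le C\|\boldsymbol\Sigma-\mathbf I\|^2+\theta_n/\eta.\tag{5}$$

With Lemma 3(i), this proves (ii).

For (iii), write a latent row as $Z=\sqrt{1-\varepsilon}\,G+\sqrt\varepsilon\,G'$, with independent $G\sim N(0,\mathbf I)$ and $G'\sim N(0,\mathbf I+(\boldsymbol\Sigma-\mathbf I)/\varepsilon)$. Let $\Delta_j:=u(Z_j,\xi_j)-u(G_j,\xi_j)$. This variable is centered and its law depends only on $\varepsilon$. By the Hermite expansion in the first argument of $u$, it tends to zero in $L^2$ as $\varepsilon\to0$.

Regularity gives $|\Delta_j|\le C(1+|Z_j-G_j|)$. For each fixed $a>0$, the variables $\exp(\Delta_j^2/a^2)$ are therefore uniformly integrable for small $\varepsilon$, and their mean tends to $1$. Hence the subgaussian norm of $\Delta_j$ tends to zero.

Lemma 3(ii), applied to $G'$, shows that the vector $\Delta$ is subgaussian with a constant $\omega(\varepsilon)\to0$. By a net argument, the matrix with these rows has norm at most $C\omega(\varepsilon)\sqrt n$ with probability $1-2e^{-n}$. The singular values of $\mathbf U/\sqrt n$ are thus within $C\omega(\varepsilon)$ of those of a normalized score matrix drawn under $\mathbb P_0$. Lemma 3(i) and (5) give (iii). ■

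## Appendix B. Reduction to Polynomials of Bounded Degree

We use the following prior. Choose $r$ disjoint blocks of $k$ coordinates uniformly at random. Let $v_1,\dots,v_r$ carry independent random signs on these blocks and vanish elsewhere. Let $\mathbf B$ be $\sum_iv_iv_i^T$ with its diagonal set to zero.

Write $\mathbb P_\rho$ for the joint law of $\mathbf B$ and the data when $\boldsymbol\Sigma=\mathbf I+\rho\mathbf B$. We fix $r$ and $\alpha\in(0,1/8)$, and call a sequence $(k,\rho)$ *admissible* if

$$2\le k=O(Ln^{-\alpha}),\qquad0<\rho\le n^{-\alpha}/L.$$

Then $\|\rho\mathbf B\|\le\rho k\to0$, so $\boldsymbol\Sigma\in\mathcal C(\varepsilon)$ for large $n$.

The first lemma combines the Gaussianization of Ma and Wu (2015) with the random rotations of Brennan et al. (2018). A final step restores unit variances.

**Lemma 9** *Let Assumption 2 hold, let $2\le k=O(n^{1/2-\alpha})$, and let $0<\rho\le n^{-1/2-\alpha/2}$. No polynomial-time test $T(\mathbf Z)$ satisfies $\mathbb P_0(T=1)=o(n^{-r-1})$ and $\mathbb P_\rho(T=1)\to1$ along a subsequence.*

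**Proof** Suppose that $T$ exists. Take a graph on $N=2n$ vertices, with clique size $\lfloor N^{1/2-\alpha/4}\rfloor$ under the alternative. Keep the adjacency matrix between $n$ row vertices and $\min(n,d)$ other vertices. Under the alternative, with probability tending to one, each side contains at least a constant multiple of $n^{1/2-\alpha/4}$ clique vertices.

*Gaussianization.* Let $\mu:=1/\log n$, and let $p_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $p_\mu$. Replace each zero by a draw from the density proportional to $(2p_0-p_\mu)_+$, obtained by rejection from $p_0$. The integral $\int(p_\mu-2p_0)_+$ is smaller than every power of $n$. Up to total variation $o(1)$, the result is therefore a standard Gaussian matrix, plus $\mu$ on the clique rectangle under the alternative.

*Guesses.* Guess the number $a$ of clique rows. Also guess the endpoints of $r$ consecutive segments of columns, starting at the first column, each containing exactly $k$ clique columns. There are at most $n^{r+1}$ guesses. For each guess, do the following.

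1. Replace the $i$th segment $\mathbf W_i$ by $c_i\mathbf O_i\mathbf W_i+\sqrt{1-c_i^2}\,\mathbf G_i$. Here $\mathbf O_i$ is Haar orthogonal, $\mathbf G_i$ is standard Gaussian, $\ell_i\sim\chi_n$, all independent, and $c_i:=\min\{1,\ \ell_i\sqrt{\rho/(1-\rho)}/(\mu\sqrt a)\}$.
2. Discard the remaining columns, pad to $d$ columns with fresh Gaussian ones, and apply a random signed permutation to the columns.
3. Replace the length of each column by an independent $\chi_n$ variable, and run $T$.

Report a clique if some run returns $1$. These steps map a standard Gaussian matrix to a standard Gaussian matrix, so the type I error is $o(1)$.

*Power.* Under the alternative, condition on the clique and take a correct guess. Since $\rho n=o(\mu^2a)$, the minimum in $c_i$ is attained by its second term with probability tending to one. Up to total variation $o(1)$ and to its sign, a clique column of segment $i$ then has the direction of

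$$Y=\sqrt{1-\rho}\,G+\sqrt\rho\,W_i.$$

Here $W_1,\dots,W_r$ are independent $N(0,\mathbf I_n)$ vectors, and $G$ is fresh for each column. Had these columns the lengths $\|Y\|_2$, the output would have law $\mathbb P_\rho$. It remains to bound the effect of using independent $\chi_n$ lengths.

Given $W_i$ and $\omega:=Y/\|Y\|_2$, the length has density proportional to $x^{n-1}\exp\{-\|x\omega-\sqrt\rho W_i\|_2^2/(2(1-\rho))\}$. The derivative of its log ratio to the $\chi_n$ density, at $x=\|Y\|_2$, is

$$\sqrt\rho\,\langle W_i-\sqrt\rho\,Y,\omega\rangle/(1-\rho).$$

The vector $W_i-\sqrt\rho\,Y$ is $N(0,(1-\rho)\mathbf I_n)$ and independent of $Y$. The derivative thus has second moment $\rho/(1-\rho)$.

The law $\chi_n$ is $1$-strongly log-concave. By the logarithmic Sobolev inequality (Bakry and Émery, 1985), Kullback–Leibler divergence from it is at most half the relative Fisher information. Given the $W_i$ and the signed permutation, the columns are independent. The total divergence is therefore at most $rk\rho/(2(1-\rho))\to0$. By Pinsker's inequality, the correct run returns $1$ with probability tending to one. This contradicts Assumption 2. ■

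Averaging over the channel noise and the internal randomness makes $\mathbf A$ a function of $\mathbf Z$. Let $\mathbf A^{\le D}$ be its entrywise projection in $L^2(\mathbb P_0)$ onto polynomials of degree at most $D$.

**Lemma 10** *In either case of Theorem 5, there is $D_0=D_0(\alpha,r,c)$ with the following property. For every fixed $D\ge D_0$ and every admissible sequence $(k,\rho)$, we have $|\mathbb E_\rho\langle\mathbf B,\mathbf A-\mathbf A^{\le D}\rangle|\le1$ for large $n$.*

**Proof** Let $\boldsymbol\Pi$ be a uniform signed permutation matrix, and put

$$f(\mathbf Z):=n^{-c}\,\mathbb E_{\boldsymbol\Pi}\big(\boldsymbol\Pi\mathbf A(\mathbf Z\boldsymbol\Pi)\boldsymbol\Pi^T\big)_{12}\in[-1,1].$$

The prior is invariant under signed permutations, and these commute with the projection. Hence

$$\mathbb E_\rho\langle\mathbf B,\mathbf A-\mathbf A^{\le D}\rangle=rk(k-1)n^c\,\Gamma,\qquad\Gamma:=\mathbb E_\rho[f-f^{\le D}\mid B_{12}=1].$$

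Signed permutations of coordinates $3,\dots,d$ preserve $f$ and act transitively on $\{\mathbf B:B_{12}=1\}$. So $\Gamma$ is also the conditional mean given any single such $\mathbf B$. It suffices to prove $|\Gamma|\le n^{-c-2}$.

Let $t:=n^{-\alpha/4}$ and $\rho_1:=\rho/t^2$. Define $\mathsf T_tf(\mathbf Y):=\mathbb Ef(t\mathbf Y+\sqrt{1-t^2}\,\mathbf G)$, with $\mathbf G$ standard Gaussian, and let $R:=\mathsf T_t(f-f^{\le D})$. The operator $\mathsf T_t$ multiplies Hermite polynomials of degree $j$ by $t^j$, and the added noise turns correlation $\rho_1$ into $\rho$. Thus

$$\mathbb E_0R^2\le t^{2D+2},\qquad\mathbb E_{\rho_1}[R\mid\mathbf B]=\Gamma\quad\text{whenever }B_{12}=1.\tag{6}$$

*Case (b).* Let $\Lambda$ be the likelihood ratio of $\mathbf Z$ under $\mathbb P_{\rho_1}$ with respect to $\mathbb P_0$. For an independent copy $\mathbf B'$ of $\mathbf B$, a Gaussian integral gives $\mathbb E_0\Lambda^2=\mathbb E\det(\mathbf I-\rho_1^2\mathbf B\mathbf B')^{-n/2}$.

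Let $\Omega^2:=\sum_{i,j}\langle v_i,v_j'\rangle^2$. Expanding the product gives $\mathrm{tr}(\mathbf B\mathbf B')\le\Omega^2$ and $\|\mathbf B\mathbf B'\|_F\le k(\Omega+3\sqrt r)$. Also, $-\log\det(\mathbf I-\mathbf M)\le\mathrm{tr}\,\mathbf M+\|\mathbf M\|_F^2$ for every real matrix with $\|\mathbf M\|\le1/2$. Since $\rho_1k\to0$,

$$\mathbb E_0\Lambda^2\le\mathbb E\exp\{n\rho_1^2(\Omega+3\sqrt r)^2\}\le C.$$

The last step uses Hölder's inequality: given the supports, each $\langle v_i,v_j'\rangle$ is a sum of at most $k$ independent signs, and $n\rho_1^2k\to0$. As $\mathbb P(B_{12}=1)\ge d^{-2}$, the Cauchy–Schwarz inequality and (6) give $|\Gamma|\le Cd^2t^{D+1}$. This suffices for large $D$.

*Case (a).* Suppose that $|\Gamma|>n^{-c-2}$ along a subsequence. We build a test forbidden by Lemma 9.

Fix $\mathbf B$ with $B_{12}=1$. Let $\mathbf Y$ have row covariance $\mathbf I+\rho_1\mathbf B$, and put $\mathbf Z=t\mathbf Y+\sqrt{1-t^2}\,\mathbf G$. In an eigenbasis of $\mathbf B$, the coordinate pairs of $(\mathbf Y,\mathbf Z)$ are independent. A pair belonging to the eigenvalue $\lambda$ has correlation $t\sqrt{(1+\rho_1\lambda)/(1+\rho\lambda)}\le2t$.

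Expand $f$ in Hermite polynomials of the standardized coordinates of $\mathbf Z$. This shows that $\mathsf T_tf(\mathbf Y)=\mathbb E[f(\mathbf Z)\mid\mathbf Y]$ is a polynomial of degree at most $D$ plus a centered remainder of $L^2$ norm at most $(2t)^{D+1}$. The same holds for $R$, because $\mathsf T_tf^{\le D}$ is such a polynomial. By (6), the polynomial part of $R$ has mean $\Gamma$, hence $L^2$ norm at least $|\Gamma|$. For large $D$, Lemma 3(iii) and Chebyshev's inequality give

$$\mathbb P_{\rho_1}\big(|R|\ge2n^{-c-3}\mid\mathbf B\big)\to1.\tag{7}$$

Next, $R$ can be approximated efficiently. With $H_a$ the orthonormal Hermite polynomials,

$$R(\mathbf Y)=\mathbb E_{\mathbf G}\Big[f(t\mathbf Y+\sqrt{1-t^2}\,\mathbf G)-f(\mathbf G)\sum_{|a|\le D}t^{|a|}H_a(\mathbf G)H_a(\mathbf Y)\Big].$$

One run of the channel and the estimator, with a random $\boldsymbol\Pi$, gives an unbiased sample of $f$ in $[-1,1]$. The resulting sample of $R(\mathbf Y)$ has variance at most $2+2\sum_{|a|\le D}H_a(\mathbf Y)^2$. By Hölder's inequality, this has mean $n^{O(D)}$ whenever the entries of $\mathbf Y$ are marginally standard normal. Averaging polynomially many samples therefore gives $\widehat R$ with mean squared error at most $t^{2D+2}$ under both laws.

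The test tries every ordered pair of columns and every choice of their two signs. It moves that pair to the front, and returns $1$ if $|\widehat R|\ge n^{-c-3}$ for some trial. Under $\mathbb P_{\rho_1}$, some trial has $B_{12}=1$, so the power tends to one by (7). By (6), the type I error is at most $Cd^2t^{2D+2}n^{2c+6}$, which is $o(n^{-r-1})$ for large $D$. This contradicts Lemma 9 at correlation $\rho_1$. ■

## Appendix C. Path Matrices

This appendix works under $\mathbb P_0$. Write $\mathbf M\prec n^a$ if $(\mathbb E\|\mathbf M\|^p)^{1/p}=O(n^{a+\zeta})$ for all $p\ge1$ and $\zeta>0$.

A *shape* is a fixed simple bipartite graph with row vertices and column vertices. Two column vertices $x,y$, possibly equal, are marked. Each edge carries a centered function of $(Z,\xi)$ with all moments finite.

A *labeling* maps the row vertices injectively into $[n]$ and the column vertices injectively into $[d]$. Its weight is the product of the edge functions, each evaluated at the corresponding $(Z_{ij},\xi_{ij})$. The matrix of the shape has as its $(a,b)$ entry the total weight of the labelings with $x\mapsto a$ and $y\mapsto b$.

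The next lemma is a special case of the graph matrix bounds of Ahn et al. (2016). We include the short proof.

**Lemma 11** *Let a shape have $V$ vertices, of which $I$ are unmarked and isolated. Let $\kappa=1$ if $x$ and $y$ lie in the same component, and $\kappa=0$ otherwise. Then its matrix satisfies $\mathbf M\prec n^{(V+I-\kappa)/2}$.*

**Proof** The unmarked isolated vertices contribute a deterministic factor $O(n^I)$, so we may assume $I=0$. Expand $\mathbb E\,\mathrm{tr}(\mathbf M\mathbf M^T)^p$ over $2p$ labeled copies of the shape, in which cyclically consecutive copies share a marked label.

Each term is bounded, and it vanishes unless every labeled edge occurs in at least two copies. In that case every vertex label also occurs in at least two copies. If the labels have multiplicities $m_1,m_2,\dots$, their number is $pV-\frac12\sum_i(m_i-2)$. This settles the count when $\kappa=0$.

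Let $\kappa=1$, and consider a copy other than the first and the last. Follow a path from the marked vertex shared with the previous copy to the one shared with the next copy. Take the last vertex on it whose label occurs in an earlier copy. This label also occurs in a later copy. Indeed, either the vertex ends the path, or the next edge cannot occur earlier and so must occur later.

Each of these $2p-2$ copies therefore contains an occurrence of a label that is neither its first nor its last. Hence $\sum_i(m_i-2)\ge2p-2$.

There are boundedly many equality patterns, so $\mathbb E\|\mathbf M\|^{2p}\le C_p\,n^{pV-\kappa(p-1)}$. Take $p$ large. ■

Define $\mathbf P_0:=\mathbf I$ and, for $m\ge1$,

$$(\mathbf P_m)_{ab}:=n^{-m}\sum\prod_{e=1}^mU_{i_ej_{e-1}}U_{i_ej_e}.$$

The sum runs over distinct rows $i_1,\dots,i_m$ and distinct columns $a=j_0,j_1,\dots,j_m=b$. Path sums of this kind go back to Bai and Yin (1993).

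**Lemma 12** *For every polynomial $\psi$ there are bounded deterministic coefficients $c_m$ with $\psi(\mathbf S)-\sum_{m\le\deg\psi}c_m\mathbf P_m\prec n^{-1/2}$.*

**Proof** It suffices to treat $\mathbf S^p$. The entries of $n^p\mathbf S^p$ are sums over walks of length $2p$ in the complete bipartite graph. Group the walks by equality pattern. A pattern is a connected graph with $V$ vertices, whose edge multiplicities sum to $2p$.

On an edge of multiplicity $j$, write $U^j=\mathbb EU^j+(U^j-\mathbb EU^j)$ and expand. Each nonzero term is a constant times the matrix of a shape, obtained by deleting the edges on which the mean was chosen. Deleted edges have multiplicity at least two.

The shape has at least $I+2-\kappa$ components. A spanning tree of the pattern therefore contains at least $I+1-\kappa$ deleted edges, and

$$2p\ge(V-1)+(I+1-\kappa)=V+I-\kappa.$$

If the inequality is strict, Lemma 11 shows that the term contributes $\prec n^{-1/2}$ to $\mathbf S^p$.

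If equality holds, the pattern is a tree, deleted edges have multiplicity two, and retained edges have multiplicity one. In a tree, the edges that a walk crosses an odd number of times form the path between its endpoints. The shape is therefore a path with $2m$ edges, each carrying $U$, together with $p-m$ isolated vertices. Its contribution is a bounded deterministic multiple of $\mathbf P_m$. ■

## Appendix D. Proof of Theorem 5

We may assume $\delta\le1/4$. Let $Z_j$ denote the $j$th column of $\mathbf Z$. For a polynomial $P(\mathbf Z)$, the Wick product ${:}P{:}$ replaces each power $Z_{ij}^a$ in each monomial by the monic Hermite polynomial of degree $a$. Define

$$(\mathbf N_m)_{ab}:=\sum{:}\prod_{e=1}^m\langle Z_{j_{e-1}},Z_{j_e}\rangle{:},$$

where the sum runs over distinct columns $a=j_0,\dots,j_m=b$.

The key step is that accuracy determines the correlation of $\mathbf A$ with every $\mathbf N_m$. We isolate this correlation by interpolating in the strength $\rho$, the block size $k$ and the number of blocks $r$. The last interpolation removes closed loops, as in the zero-component limit of de Gennes (1972).

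**Lemma 13** *Under the conditions of Theorem 5, $\mathbb E_0\langle\mathbf A,\mathbf N_m\rangle/(d)_{m+1}\to1\{m=1\}$ for every fixed $m\ge1$.*

**Proof** Put $\alpha:=\delta/(4m)$, $k_0:=\lfloor Ln^{-\alpha}\rfloor$ and $\rho_0:=n^{-\alpha}/L$. Let $r\in\{1,\dots,m+2\}$ and $k\in\{k_0,2k_0,\dots,(m+2)k_0\}$. Choose $D\ge2m$ large enough for Lemma 10 at all these $r$. Define

$$F(\rho,k,r):=\mathbb E_\rho\langle\mathbf B,\mathbf A^{\le D}\rangle-\rho\,rk(k-1).$$

*Step 1: $F$ is small.* Given $\mathbf B$, let $\mathbf E:=\mathbb E_{\boldsymbol\Sigma}\mathbf A-\boldsymbol\Sigma$ and $s':=\min(s,k)$. For a block vector $v$ and a set $T$ of $s'$ coordinates in its block,

$$\Big|\sum_{j\ne l\in T}v_jv_lE_{jl}\Big|\le2s'\|\mathbf E\|_{(s)}.$$

Average over $T$ and sum over the blocks. By (3),

$$|\langle\mathbf B,\mathbf E\rangle|\le4rk^2\,\mathrm{Bias}_s(\mathbf A)/s'\le Ck_0^2n^{\alpha-\delta}/L.$$

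The right side tends to infinity, and $\langle\mathbf B,\boldsymbol\Sigma\rangle=\rho rk(k-1)$. Lemma 10 therefore gives

$$|F(\rho,k,r)|\le Ck_0^2n^{\alpha-\delta}/L\qquad\text{for }\rho=\frac{j\rho_0}{D+1},\quad j=1,\dots,D+1.\tag{8}$$

*Step 2: one coefficient of $F$.* For a fixed matrix $\mathbf T$ with columns $T_j$,

$$\mathbb E_\rho\big[e^{\langle\mathbf T,\mathbf Z\rangle-\|\mathbf T\|_F^2/2}\mid\mathbf B\big]=\exp\Big(\frac\rho2\sum_{j,l}B_{jl}\langle T_j,T_l\rangle\Big).$$

The left side is the generating function of the means of the Hermite polynomials. Comparing coefficients shows that $\mathbb E_\rho\langle\mathbf B,\mathbf A^{\le D}\rangle$ is a polynomial in $\rho$ of degree at most $D/2$. Its coefficient of $\rho^m$ is

$$\frac1{2^mm!}\sum_{a,b}\ \sum_{j_1,l_1,\dots,j_m,l_m}\mathbb E\Big[B_{ab}\prod_{e=1}^mB_{j_el_e}\Big]\ \mathbb E_0\Big[A_{ab}\,{:}\prod_{e=1}^m\langle Z_{j_e},Z_{l_e}\rangle{:}\Big].\tag{9}$$

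Only the first expectation depends on $k$ and $r$. Consider the multigraph with the $m+1$ edges $ab,j_1l_1,\dots,j_ml_m$, and let it have $V$ vertices and $g$ components. The first expectation vanishes unless this graph is loopless and all its degrees are even. In that case it is the probability that each component lies within a block, namely

$$\frac1{(d)_V}\sum\prod_{i=1}^r(k)_{V_i}.$$

Here the sum runs over the $r^g$ assignments of components to blocks, and $V_i$ counts the vertices assigned to block $i$. This is a polynomial in $k$ of degree $V$, with leading coefficient $r^g/(d)_V$.

All degrees are at least two, so $V\le m+1$, with equality exactly for disjoint unions of cycles. Thus (9) has degree at most $m+1$ in $k$, and its coefficient of $k^{m+1}$ is a polynomial in $r$ of degree at most $m+1$.

The linear term in $r$ comes from single cycles through the edge $ab$. These are the paths from $a$ to $b$ with $m$ edges and distinct vertices. Each is listed $2^mm!$ times in (9). The coefficient of $\rho^mk^{m+1}r$ in $F$ is therefore

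$$\mathbb E_0\langle\mathbf A,\mathbf N_m\rangle/(d)_{m+1}-1\{m=1\}.\tag{10}$$

*Step 3: interpolation.* Suppose that a polynomial of degree at most $p$ is bounded by $M$ at $x_0,2x_0,\dots,(p+1)x_0$. By Lagrange interpolation, its coefficient of $x^j$ is at most $C_pM/x_0^j$ in absolute value. Apply this to (8), successively in $\rho$, $k$ and $r$. The absolute value of (10) is at most

$$\frac{Ck_0^2n^{\alpha-\delta}}{L\rho_0^mk_0^{m+1}}\le C'n^{2m\alpha-\delta}=C'n^{-\delta/2}.\qquad■$$

**Proof [Proof of Theorem 5]** We first prove (4) for $\varphi(x)=|x-a|$, with $a$ fixed. If the lower limit is infinite, there is nothing to show. Otherwise, pass to a subsequence that attains it. Along this subsequence $\mathbb E_0\overline{\mathrm{tr}}|\mathbf A|$ is bounded.

Since also $\|\mathbf A\|\le dn^c$, every $\mathbf M\prec n^{-1/2}$ satisfies

$$\mathbb E_0|\overline{\mathrm{tr}}(\mathbf A\mathbf M)|\le n^{-1/4}\,\mathbb E_0\overline{\mathrm{tr}}|\mathbf A|+dn^c\,\mathbb E_0\big[\|\mathbf M\|1\{\|\mathbf M\|>n^{-1/4}\}\big]\to0.\tag{11}$$

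Expand the inner products in $\mathbf N_m$ over rows. The terms with a repeated row form connected shapes with at most $2m$ vertices, whose edges carry Hermite polynomials of degree one or two. By Lemma 11 their sum is $\prec n^{m-1/2}$.

The terms with distinct rows have conditional mean $(\eta n)^m\mathbf P_m$ given $\mathbf X$, because under $\mathbb P_0$ the latent entries are conditionally independent. Lemma 13 and (11) now give

$$\mathbb E_0\overline{\mathrm{tr}}(\mathbf A\mathbf P_1)\to\gamma/\eta,\qquad\mathbb E_0\overline{\mathrm{tr}}(\mathbf A\mathbf P_m)\to0\quad(m\ge2).$$

Condition (3), applied to the diagonal, gives $\mathbb E_0\overline{\mathrm{tr}}(\mathbf A\mathbf P_0)\to1$.

The matrix $\mathbf R^\circ:=\mathbf I+\mathbf P_1/\eta$ has the same limits. Indeed, the entries of different $\mathbf P_m$ are multilinear forms of different degrees in independent centered variables, so they are orthogonal. Also $\mathbb E_0\overline{\mathrm{tr}}\,\mathbf P_1^2=(d-1)/n$.

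By the Cauchy–Schwarz inequality, the conclusion of (11) holds for $\mathbf R^\circ$ as well. Moreover, $\mathbf S-\mathbf I-\mathbf P_1\prec n^{-1/2}$ by Lemma 11. Lemmas 12 and 3(i) therefore give, for every polynomial $\psi$,

$$\begin{aligned}\mathbb E_0\overline{\mathrm{tr}}\big((\mathbf A-a\mathbf I)\psi(\mathbf S)\big)&=\mathbb E_0\overline{\mathrm{tr}}\big((\mathbf R^\circ-a\mathbf I)\psi(\mathbf S)\big)+o(1)\\&\to\int\Big(1+\frac{x-1}\eta-a\Big)\psi(x)\,d\mu_\gamma(x).\end{aligned}\tag{12}$$

Suppose that $|\psi|\le1$ on $[0,(1+\sqrt\gamma)^2+1]$. By Lemma 3(i), $\|\psi(\mathbf S)\|\le1$ outside an event whose probability is smaller than every power of $n$. Since $\|\mathbf A\|$ and the moments of $\|\mathbf S\|$ are polynomially bounded, the left side of (12) is at most $\mathbb E_0\overline{\mathrm{tr}}|\mathbf A-a\mathbf I|+o(1)$.

Such polynomials approximate $\mathrm{sign}(1+(x-1)/\eta-a)$ in $L^1(\mu_\gamma)$. Hence

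$$\liminf_{n\to\infty}\mathbb E_0\overline{\mathrm{tr}}|\mathbf A-a\mathbf I|\ge\int|x-a|\,d\nu(x).$$

For affine $\varphi$, (4) holds as a limit with equality, because $\mathbb E_0\overline{\mathrm{tr}}\,\mathbf A\to1=\int x\,d\nu$. A maximum of finitely many affine functions is an affine function plus a nonnegative combination of functions $|x-a|$, so (4) holds for it. Every lower semicontinuous convex $\varphi$ is an increasing limit of such maxima. Monotone convergence gives (4) in general. ■

## References

K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423, 2016.

Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Annals of Probability*, 32, 2004.

Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

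Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21, 1993.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

R. F. Barber and M. Kolar. ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46, 2018.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015.

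A. Datta and H. Zou. CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, 45, 2017.

P.-G. de Gennes. Exponents for the excluded volume problem as derived by the Wilson method. *Physics Letters A*, 38, 1972.

J. Fan, H. Liu, Y. Ning, and H. Zou. High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

F. Han, T. Zhao, and H. Liu. CODA: high dimensional copula discriminant analysis. *Journal of Machine Learning Research*, 14:629–671, 2013.

O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis*, 88, 2004.

H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics*, 40, 2012.

P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40, 2012.

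Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

R. Mitra and C.-H. Zhang. Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195, 2014.

A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. *FOCS*, 2025.

R. Tang, Y. Han, and A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

L. Xue, S. Ma, and H. Zou. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association*, 107, 2012.

T. Zhao. Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003, 2026.
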